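\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Memoryless classical-quantum channels with rate limited side information at the encoder: Strong converses in three regimes and a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Warsi and Coon found the vanishing-error capacity region of the classical-quantum Gel'fand-Pinsker channel whose encoder receives a rate limited description of the state. We determine the region for every error probability $\eps<1$ when the channel is finite and memoryless, the state process is stationary, and one of three conditions holds: the channel is covariant, the receiver sees the state, or the description rate is at least the entropy rate of almost every ergodic component. The boundary of the region is the $\eps$-quantile of the capacities of the ergodic components, so the strong converse holds for ergodic states. For iid states we obtain a quadratic strong converse exponent in the first case (at positive description rates) and in the third. For every finite memoryless channel with iid states we also show that $k$ nats of description add $\kappa\sqrt{2nk}+O(k+\sqrt n)$ nats to a code of length $n$, with an explicit single-letter constant $\kappa\ge0$. The strong converse for arbitrary channels at intermediate description rates is left open.
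\end{abstract}

\section{Introduction}
A capacity region describes what can be done with vanishing error. It does not say whether more can be done by tolerating a fixed probability of error. For a discrete memoryless channel the answer is no, and this is the strong converse. The information-spectrum method \cite{han,hn} gives capacity formulas for arbitrary sequences of channels, but the strong converse must still be decided separately for each concrete model. The usual proofs follow a single-letter converse, and so are of little help when no single-letter formula is known. For memoryless quantum channels without state this obstacle was overcome only recently, by Cheng and Tomamichel \cite{ct} and by Beigi and Tomamichel \cite{bt}.

We take up this question for channels with a random state. A helper, Charlie, sees the state sequence $S^n$ and describes it at rate $R_S$ to the sender, Alice. He does not know her message. Alice chooses an input $x^n$, and the receiver, Bob, must recover a message of rate $R$ from the quantum state $\rho_{x^n,S^n}$. The classical problem goes back to Heegard and El Gamal \cite{heg}. They showed that for iid states the rate $I(U;B)-I(U;\tilde S)$ is achievable when $R_S>I(S;\tilde S)$ and $(U,X)-\tilde S-S$ is a Markov chain. Warsi and Coon proved that the spectral form of this expression is exact.

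\begin{theorem}[Warsi and Coon \cite{wc}]\label{wc}
For any sequence of classical-quantum channels and state distributions, the pairs $(R,R_S)$ achievable with vanishing error are those for which
\[
R\le \underline{\mathbf I}[\mathbf U;\mathbf B]-\overline{\mathbf I}[\mathbf U;\tilde{\mathbf S}],\qquad
R_S\ge \overline{\mathbf I}[\mathbf S;\tilde{\mathbf S}]
\]
for some sequence of Markov chains $(U^n,X^n)-\tilde S^n-S^n$. Here $\underline{\mathbf I}$ and $\overline{\mathbf I}$ are the spectral-inf and spectral-sup mutual information rates.
\end{theorem}

We write $C(R_S)$ for the largest $R$ in this region. The converse part of Theorem \ref{wc} only excludes vanishing error above $C(R_S)$. More is known in the classical case when the description is unlimited.

\begin{theorem}[Tyagi and Narayan \cite{tn}, Oohama \cite{oohama}]\label{tn}
For a finite classical memoryless channel with iid states fully known to the encoder, the probability of correct decoding tends to zero exponentially at every rate above the Gel'fand-Pinsker capacity \cite{gp}.
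\end{theorem}

The proofs of Theorem \ref{tn} use the single-letter capacity formula. With a quantum output, Boche, Cai and N\"otzel \cite{bcn} obtained a regularized formula with a weak converse. Tan \cite{tan} gave the classical information-spectrum formula for a fully informed encoder. Tomamichel and Tan \cite{tt} found the classical $\eps$-capacity for general states known at both ends. Rosenzweig, Steinberg and Shamai \cite{rss} found the classical iid capacity with a rate limited description when the receiver knows the state.

\subsection*{Our Result}
Throughout, the alphabets $\cX,\cS$ and the output dimension $d$ are finite, and the channel is memoryless: $\rho_{x^n,s^n}=\bigotimes_i\rho_{x_i,s_i}$. Logarithms are natural.

Call the channel \emph{covariant} if a finite group $G$ acts on $\cX$ and has a projective unitary representation $V$ on the output such that
\begin{equation}\label{cov}
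\rho_{gx,s}=V_g\rho_{x,s}V_g^\dagger,\qquad\text{and}\qquad
\tau_s:=\frac1{|G|}\sum_{g}\rho_{gx,s}\ \text{ does not depend on }x .
\end{equation}
The second requirement is automatic if the action is transitive or $V$ is irreducible. Examples are modulo-additive channels, all channels of the form $\rho_{g,s}=V_g\rho_sV_g^\dagger$, and any channel with an extra input that applies a Weyl operator of Alice's choice to the output.

\begin{theorem}\label{main}
Let the state process be stationary, with ergodic decomposition $\int\theta\,w(d\theta)$. Let $C_\theta(R_S)$ be the capacity of Theorem \ref{wc} when the states have law $\theta$. Fix $R_S\ge0$ and assume one of the following:
\begin{enumerate}
\item[(i)] the channel is covariant;
\item[(ii)] Bob sees the state, that is, $\rho_{x,s}=\proj s\otimes\rho'_{x,s}$;
\item[(iii)] $R_S$ is at least the entropy rate of $w$-almost every $\theta$.
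\end{enumerate}
Then, for every $\eps\in[0,1)$, the pair $(R,R_S)$ is $\eps$-achievable if and only if
\[
w\{\theta: C_\theta(R_S)<R\}\le\eps .
\]
\end{theorem}

\begin{corollary}\label{sc}
If the states are stationary and ergodic and one of (i)--(iii) holds, then the probability of correct decoding tends to zero at every rate $R>C(R_S)$.
\end{corollary}
\begin{proof}
This is the contrapositive of Lemma \ref{ergodic}, which is the main step in the converse of Theorem \ref{main}.
\end{proof}

For iid states we prove a bound at every blocklength.

\begin{theorem}\label{exp}
Let the states be iid with law $P$. Assume that the channel is covariant and $R_S>0$, or that the channel is arbitrary and $R_S\ge H(P)$. There is a constant $c$, depending only on the channel, $P$ and $R_S$, such that every code of length $n$ with $M$ messages, at most $e^{nR_S}$ descriptions and success probability $p>0$ satisfies
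\[
\log M\le nC(R_S)+c\sqrt{n\log(1/p)}+\log(1/p).
\]
In particular, $p\le\exp\left(-n\min\{\xi^2/(4c^2),\xi/2\}\right)$ at rate $C(R_S)+\xi$, for every $\xi>0$.
\end{theorem}

Our last theorem needs no symmetry and concerns the other end of the region. Let the states be iid with law $P$, and delete the letters of probability zero. Let $C_0$ be the Holevo capacity of the averaged channel $\rho_x=\sum_sP(s)\rho_{x,s}$, let $\sigma$ be its optimal output state, and let $\cP^*$ be its polytope of optimal input distributions. Define
\begin{gather*}
g(x,s)=\tr\left[\rho_{x,s}(\log\rho_x-\log\sigma)\right],\qquad g_\pi(s)=\sum_x\pi(x)g(x,s),\\
\kappa^2=\min_{h:\cS\to\mathbb R}\ \max_{\pi\in\cP^*}\ \sum_sP(s)\left(g_\pi(s)-h(s)\right)^2 .
\end{gather*}
The function $g$ is finite because the supports of $\rho_{x,s},\rho_x,\sigma$ are nested. Let $M^*(n,L,\eps)$ be the largest number of messages in a code of length $n$ with $L$ descriptions and error at most $\eps$.

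\begin{theorem}\label{root}
For every channel with iid states there are constants $c$ and $c_\eps$, of which only the second depends on $\eps\in(0,1)$, such that for all $n,L\ge1$,
\[
\left|\log M^*(n,L,\eps)-nC_0-\kappa\sqrt{2n\log L}\right|\le c\log L+c_\eps\sqrt n .
\]
Hence the largest $\eps$-achievable rate is $C_0+\kappa\sqrt{2R_S}+O(R_S)$, uniformly in $\eps\in[0,1)$.
\end{theorem}

Square-root gains are familiar from the multiple-access channel with a cooperation facilitator; see Kosut, Effros and Langberg \cite{kel}, whose method of selecting among random codewords we adapt. The facilitator sees the messages, whereas Charlie does not. At this order he can therefore only choose among optimal input distributions, and $\kappa=0$ if there is just one.

\begin{corollary}\label{finite}
There is a covariant qubit channel with four inputs and two iid states for which $C(R_S)-C_0=\frac{\log3}{4}\sqrt{2R_S}+O(R_S)$, while for each fixed $m$ the $m$-letter Heegard-El Gamal expression is at most $C_0+O(R_S)$.
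\end{corollary}
\begin{proof}
Let $\cX=\{0,1,+,-\}$ and let $S$ be uniform on the two bases $\{0,1\}$ and $\{+,-\}$. Put $\rho_{x,s}=\proj x$ if $x\in s$, and $\rho_{x,s}=\Id/2$ otherwise. The channel is covariant under the Pauli operators. We have $\sigma=\Id/2$, and $\cP^*$ is the segment joining the uniform distributions on the two bases. Also $g(x,s)=\log\frac32$ if $x\in s$, and $g(x,s)=\frac12\log\frac34$ otherwise. Thus $\kappa=\frac14\log3$. The states $\rho_x$ are distinct, so the second claim is Lemma \ref{heglemma}.
\end{proof}

Thus Theorems \ref{main} and \ref{exp} cover channels for which no finite-letter truncation of Theorem \ref{wc} gives the region.

The difficulty in these strong converses is that success depends jointly on the message and the state, and nobody knows both. We first turn an unreliable code into a \emph{block} whose good set of states does not depend on the message. We then let Charlie cover almost all of a long state sequence by good blocks. The tools borrowed from earlier work are credited where they are used.

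\section{Definition}
We drop the superscript $n$ from words when the length is clear. The letter $c$ denotes constants that may change from line to line and depend only on the fixed parameters of the theorem being proved. The binary entropy function is $h_2$.

\begin{definition}
An $(n,M,L)$ code consists of a description map $f:\cS^n\to[1:L]$, inputs $x(m,j)\in\cX^n$ for $m\in[1:M]$ and $j\in[1:L]$, and a POVM $\{D_m\}$. Put $q(m,s)=\tr[\rho_{x(m,f(s)),s}D_m]$. The success probability is $p=\E\,q(W,S^n)$, where the message $W$ is uniform and independent of $S^n$.
\end{definition}

Randomized codes are no better, since for a given state law the randomness can be fixed without decreasing $p$. We write $\ell=\log(1/p)$. Since $q(m,s)\le\tr D_m$,
\begin{equation}\label{trivial}
\log M\le n\log d+\ell .
\end{equation}

\begin{definition}
A pair $(R,R_S)$ is $\eps$-achievable if there are $(n,M_n,L_n)$ codes with
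\[
\liminf_n \tfrac1n\log M_n\ge R,\qquad \limsup_n\tfrac1n\log L_n\le R_S,\qquad \liminf_n p_n\ge1-\eps .
\]
\end{definition}

By a diagonal argument the set of achievable triples $(R,R_S,\eps)$ is closed. The capacity $C(R_S)$ is the largest $0$-achievable rate, and we use only this operational meaning.

\begin{definition}
A \emph{block} of length $r$, size $L$ and value $v$ consists of a set $A\subseteq\cS^r$, a map $f:A\to[1:L]$, a finitely valued random variable $U$, inputs $x(u,j)\in\cX^r$, and positive definite operators $T_u$ on $B^r$, such that
\[
\E\,T_U\preceq\Id,\qquad \E\tr\left[\rho_{x(U,f(s)),s}\log T_U\right]\ge v\quad\text{for every }s\in A .
\]
It is an $(R,R_S)$-block if $v\ge rR$ and $L\le e^{rR_S}$.
\end{definition}

\begin{definition}
A \emph{layout} of length $n$ is a collection of disjoint ordered subsets of $[1:n]$, each labelled with a block of the corresponding length. It \emph{fits} $s\in\cS^n$ if the word read from $s$ on each subset belongs to the set $A$ of its block.
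\end{definition}

Besides standard entropy inequalities and the method of types, we use three operator facts.

First, for operators $0\preceq\Lambda_j\preceq\Id$, the Hayashi-Nagaoka inequality \cite{hn} gives a POVM $\{D_j\}$ with
\begin{equation}\label{hn}
\Id-D_j\preceq2(\Id-\Lambda_j)+4\sum_{j'\ne j}\Lambda_{j'} .
\end{equation}
Second, for a state $\rho$, an operator $\omega\succeq0$ and $T\succ0$, the Gibbs variational principle and the Golden-Thompson inequality give
\begin{equation}\label{gibbs}
\tr[\rho\log T]\le D(\rho\|\omega)+\log\tr[\omega T].
\end{equation}
Third, for a state $\rho$, an operator $0\preceq D\preceq\Id$ and a projector $\Pi$, all possibly random, the triangle inequality for the Hilbert-Schmidt norm gives
\begin{equation}\label{tri}
\sqrt{\E\tr[\rho\,\Pi D\Pi]}\ge\sqrt{\E\tr[\rho D]}-\sqrt{\E\tr[\rho(\Id-\Pi)]}.
\end{equation}
We also record the usual typical-subspace test.

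\begin{lemma}\label{test}
Let $(X_i,S_i)$, $i\le n$, be independent pairs, and let $\omega_{i,x},\sigma_i$ be states. Suppose the observables $\log\omega_{i,X_i}$ and $\log\sigma_i$, each measured on $\rho_{X_i,S_i}$, have second moments at most $c$. For $\delta\in(0,1)$ put
\[
a=\sum_i\E\tr\left[\rho_{X_i,S_i}(\log\omega_{i,X_i}-\log\sigma_i)\right]-2\sqrt{cn/\delta}.
\]
There are operators $0\preceq\Lambda_x\preceq\Id$ with $\E\tr[\rho_{X^n,S^n}\Lambda_{X^n}]\ge1-4\sqrt\delta$. They satisfy $\E\Lambda_{X'}\preceq e^{-a}\Id$ for every random word $X'$ with $\E\bigotimes_i\omega_{i,X'_i}=\bigotimes_i\sigma_i$.
\end{lemma}
\begin{proof}
Let $b_1$ be the mean of $-\sum_i\log\omega_{i,X_i}$ plus $\sqrt{cn/\delta}$, and let $b_2$ be the mean of $-\sum_i\log\sigma_i$ minus $\sqrt{cn/\delta}$. Let $\Pi_x$ project onto the eigenvalues of $\bigotimes_i\omega_{i,x_i}$ that are at least $e^{-b_1}$. Let $\Pi$ project onto those of $\bigotimes_i\sigma_i$ that are at most $e^{-b_2}$. Set $\Lambda_x=\Pi\Pi_x\Pi$. Chebyshev's inequality and \eqref{tri} give the first claim. For the second, $\E\Lambda_{X'}\preceq e^{b_1}\Pi(\bigotimes_i\sigma_i)\Pi\preceq e^{b_1-b_2}\Id$.
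\end{proof}

\section{Proof of Theorem \ref{main}}
\subsection{From codes to blocks}
We begin by smoothing the decoder. The idea is due to Liu, van Handel and Verd\'u \cite{lvv} and, in the quantum case, to Beigi, Datta and Rouz\'e \cite{bdr}, who derive such bounds from reverse hypercontractivity. We give a direct proof, by Stein's method of complex interpolation, of the form we need. For $t\in(0,1]$ define the completely positive maps
\[
\Psi_t(Y)=Y+td\,(\tr Y)\Id,\qquad \Phi_t=(1+td^2)^{-n}\,\Psi_t^{\otimes n}.
\]
The map $\Phi_t$ is unital and sends nonzero positive semidefinite operators to positive definite ones.

\begin{lemma}\label{smooth}
If $\rho$ is a product state on $B^n$, $0\preceq D\preceq\Id$ and $q=\tr[\rho D]>0$, then
\[
\tr[\rho\log\Phi_t(D)]\ge-\frac4t\log\frac1q-nt(1+d^2).
\]
\end{lemma}
\begin{proof}
Let $\psi=\bigotimes_i\psi_i$ purify $\rho$, and put $\Pi_i=\proj{\psi_i}$. Operators on $B^n$ are extended by the identity. The vector $\phi=D\psi/\sqrt q$ satisfies $\|\phi\|\le1$, $\proj\phi\preceq D$ and $\ip\psi\phi=\sqrt q$. Define
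\[
O_i(z)=z\Id+(1-z)\Pi_i,\qquad O(z)=\prod_iO_i(z).
\]
Then $O(z)$ is unitary for $|z|=1$, and $O(0)\phi=\sqrt q\,\psi$.

Let $z$ lie on the arc $\{e^{\mathrm i\alpha}:|\alpha|<t\}$, so that $|1-z|\le t$. For $Y\succeq0$ on $B^n$ we have $Y\preceq d\,\Id\otimes\tr_{B_i}Y$, and the right side commutes with $\Pi_i$. Hence
\[
O_i(z)YO_i(z)^\dagger\preceq(1+t)Y+(1+1/t)t^2\,\Pi_iY\Pi_i
\preceq(1+t)\left(Y+td\,\Id\otimes\tr_{B_i}Y\right).
\]
Applying this at each site in turn gives $O(z)DO(z)^\dagger\preceq Z:=(1+t)^n\Psi_t^{\otimes n}(D)$. Therefore $\|Z^{-1/2}O(z)\phi\|\le1$ on the arc.

Let $\zeta$ be analytic in the unit disc, with real part equal to the Poisson integral of the indicator of the arc, and with $\zeta(0)=t/\pi$. The function $Z^{-\zeta(z)/2}O(z)\phi$ is bounded and analytic. Its norm has a limit at most $1$ at every boundary point other than the two ends of the arc. The maximum principle for bounded analytic functions gives $q\ip{\psi}{Z^{-t/\pi}\psi}\le1$. By Jensen's inequality, $\tr[\rho\log Z]\ge-(\pi/t)\log(1/q)$. Since $Z=(1+t)^n(1+td^2)^n\Phi_t(D)$, the lemma follows.
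\end{proof}

Put $\Delta_n(\lambda)=(d^2+5)(\sqrt{n\lambda}+\lambda)$. For $\lambda>0$ and $t=\min\{1,\sqrt{\lambda/n}\}$ we have $4\lambda/t+nt(1+d^2)\le\Delta_n(\lambda)$. Part (b) of the next lemma is a change of measure in the style of Tyagi and Watanabe \cite{tw}.

\begin{lemma}\label{cons}
(a) Let $A,f,U,x$ be as in the definition of a block of length $n$, and let $\lambda>0$. Suppose nonzero operators $0\preceq D_u\preceq\Id$ satisfy $\E D_U\preceq e^{-a}\Id$ and $-\E\log\tr[\rho_{x(U,f(s)),s}D_U]\le\lambda$ for all $s\in A$. Then these data extend to a block of value $a-\Delta_n(\lambda)$.

(b) For any state law $P_n$ and any code with $p>0$, there is a law $Q$ of $(W,S^n)$ such that
\[
D(Q\|\mathrm{Unif}\times P_n)\le\ell,\qquad \log M\le I_Q(W;B^n)+\Delta_n(\ell)+\ell .
\]
Here $B^n$ is still in the state $\rho_{x(m,f(s)),s}$ when $(W,S^n)=(m,s)$.
\end{lemma}
\begin{proof}
(a) Take $T_u=e^a\Phi_t(D_u)$ and average Lemma \ref{smooth} over $U$.

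(b) Take $Q(m,s)=P_n(s)q(m,s)/(Mp)$. Then $D(Q\|\mathrm{Unif}\times P_n)+\E_Q\log(1/q)=\ell$, and both terms are nonnegative. In particular $H_Q(W)\ge\log M-\ell$. Restrict $W$ to its support and apply \eqref{gibbs} to the state of $WB^n$, with $\omega=\Id\otimes\rho_{B^n}$ and $T=\sum_m\proj m\otimes\Phi_t(D_m)$. Since $\Phi_t$ is unital, $\tr[\omega T]\le1$. Lemma \ref{smooth} now gives $H_Q(W|B^n)\le4\ell/t+nt(1+d^2)$. Take the infimum over $t$.
\end{proof}

The next lemma is the only step that uses the structure of the channel in (i) and (ii).

\begin{lemma}\label{elim}
Consider an $(n,M,L)$ code with $n\ge16$ and success probability $p>0$ under an arbitrary state law $P_n$. Put $\ell_n=\log(n/p)$. In each of the following cases there is a block of length $n$ with $P_n(A)\ge p(1-2/\sqrt n)$ and the stated size and value.
\begin{enumerate}
\item[(a)] If the channel is covariant: size $L$ and value $\log M-c(\sqrt{n\ell_n}+\ell_n)$.
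\item[(b)] If Bob sees the state and $p\ge p_0>0$: size $Le^{o(n)}$ and value $\log M-o(n)$. The $o(n)$ terms depend only on the channel and $p_0$.
\item[(c)] For any channel: size $|A|$ and value $\log M-c(\sqrt{n\ell_n}+\ell_n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\cT(Y)$ be the average of $V_uYV_u^\dagger$ over $u\in G^n$. Put $b=4n/(pM)$, and let $\Pi_m$ project onto the eigenvalues of $\cT(D_m)$ that are at most $b$. This projector commutes with every $V_u$, so by \eqref{cov},
\[
\tr[\rho_{x,s}(\Id-\Pi_m)]=\tr[\tau_s(\Id-\Pi_m)]\le b^{-1}\tr[\tau_s\cT(D_m)]
\]
for all words $x,s$. The average of the right side over $m$ is $p/(4n)$. By \eqref{tri}, there is a message $m$ for which $D'=\Pi_mD_m\Pi_m$ satisfies
\[
\E\tr[\rho_{x(m,f(S^n)),S^n}D']\ge p(1-1/\sqrt n).
\]
Let $A$ be the set of $s$ on which this trace is at least $p/n$. Then $P_n(A)\ge p(1-2/\sqrt n)$.

Now discard all other messages and use the orbit of this one. Let $U$ be uniform on $G^n$, let the inputs be $u\cdot x(m,j)$, and put $D_u=V_uD'V_u^\dagger$. The acceptance probability does not depend on $u$, and $\E D_U=\Pi_m\cT(D_m)\Pi_m\preceq b\Id$. Apply Lemma \ref{cons}(a) with $a=-\log b$ and $\lambda=\ell_n$.

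For (b) and (c), take $A=\{s:M^{-1}\sum_mq(m,s)\ge p/n\}$, so that $P_n(A)\ge p-p/n$.

(b) We use wringing, as introduced by Dueck \cite{dueck} and Ahlswede \cite{ahl}, in a form that Charlie can carry out. Fix $s\in A$ and put $j=f(s)$. Apply Lemma \ref{cons}(b) with the point mass at $s$ as the state law. Let $Q$ be the resulting law of $X^n=x(W,j)$, and let $\mu$ be its law for uniform $W$. Then $\mu$ depends on $s$ only through $j$, and
\[
D(Q\|\mu)\le\ell_n=O(\log n),\qquad\log M\le I_Q(X^n;B^n)+o(n).
\]
Reveal $t=\lceil\sqrt n\rceil$ coordinates of $X^n$, at independent uniformly chosen positions. By the chain rule, one of the $t$ steps contributes at most $\ell_n/t$ to the divergence on average. So there is a set $J$ with $|J|<t$ such that
\[
\frac1n\sum_i\E_Q D(Q_{X_i|X_J}\|\mu_{X_i|X_J})\le\ell_n/t=o(1).
\]
Let $\chi_{s_i}(\pi)$ be the Holevo information of $x\mapsto\rho'_{x,s_i}$ at the input law $\pi$. Subadditivity, then Pinsker's inequality and uniform continuity, give
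\[
I_Q(X^n;B^n)\le t\log|\cX|+\E_Q\sum_i\chi_{s_i}(Q_{X_i|X_J})
\le\E_Q\sum_i\chi_{s_i}(\mu_{X_i|X_J})+o(n).
\]
Hence, for some value $x_J$, the laws $\pi_i=\mu_{X_i|X_J=x_J}$ satisfy $\sum_i\chi_{s_i}(\pi_i)\ge\log M-o(n)$, uniformly in $s\in A$.

Take $f'(s)=(j,J,x_J)$ as the new description. It has $Le^{o(n)}$ values and determines all the $\pi_i$. Let $U$ be a table with one word drawn from $\prod_i\pi_i$ for each description. Apply Lemma \ref{test} with $\omega_{i,x}=\rho'_{x,s_i}$, $\sigma_i=\sum_x\pi_i(x)\rho'_{x,s_i}$ and $\delta=n^{-1/2}$. Its hypothesis holds because $\tr[\omega\log^2\omega]$ is bounded over all states $\omega$ of a given dimension. We obtain tests $\Lambda^s_x$ with mean acceptance $1-o(1)$ and a common exponent $a=\log M-o(n)$. If $a\le0$, take $T_u=\Id$. Otherwise put
\[
D_u=\frac12\sum_{s\in A}\proj s\otimes\Lambda^s_{x(u,f'(s))}+\frac12e^{-a}\Id .
\]
Then $\E D_U\preceq e^{-a}\Id$. For each $s\in A$ the acceptance probability is at least $1/4$ with probability $1-o(1)$ over $U$. It is always at least $e^{-a}/2$, and $a=O(n)$ by \eqref{trivial}. So Lemma \ref{cons}(a) applies with $\lambda=o(n)$.

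(c) Let the description be $s$ itself. Put $p'=p/(2n)$. For $s\in A$, at least a fraction $p'$ of the messages have $q(m,s)\ge p'$. Let $U$ be a list of $N=\lceil\log(2M)/p'\rceil$ independent uniform messages. Use the input of the listed message that maximizes $q(m,s)$, and put
\[
D_u=\frac1{2N}\sum_{i=1}^ND_{u_i}+\frac{\Id}{2M},\qquad\text{so that}\qquad \E D_U=\frac{\Id}{M}.
\]
Except with probability $e^{-Np'}\le1/(2M)$, the acceptance probability is at least $p'/(2N)$. It is always at least $1/(2M)$. Apply Lemma \ref{cons}(a) with $\lambda=\log(2N/p')+1$, which is at most $c\ell_n$ by \eqref{trivial}.
\end{proof}

We use Lemma \ref{elim} in the following form.
\begin{quote}
$(\ast)$ Let $\theta$ be ergodic. Assume (i), or (ii), or that the entropy rate of $\theta$ is at most $R_S$. Suppose that, along a sequence of lengths $n\to\infty$, there are codes with $\log M_n\ge nR-o(n)$, $\log L_n\le nR_S+o(n)$ and success probabilities $p_n\ge p_0>0$ under $\theta$. Then for every $\eta>0$ and all large $n$ in the sequence, there is an $(R-\eta,R_S+\eta)$-block of length $n$ with $\theta(A)\ge p_n-o(1)$.
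\end{quote}
Under (i) or (ii) this is immediate. In the third case, intersect the set $A$ of part (c) with a set of $\theta$-probability $1-o(1)$ and cardinality at most $e^{n(R_S+\eta)}$. Such a set exists by the Shannon-McMillan theorem.

\subsection{Achievability}
The definition of a block does not refer to a state law. This lets us assemble blocks into a code for any state process.

\begin{lemma}\label{paste}
Fix a finite set of $(R,R_S)$-blocks with $R\ge0$. Suppose that for every large $n$ there is a family of at most $e^{n\gamma}$ layouts using these blocks, each covering at least $(1-\beta)n$ positions. If $\limsup_n\Pr\{\text{no layout fits }S^n\}\le\eps$, then $((1-\beta)R-\gamma,\,R_S+\gamma)$ is $\eps$-achievable.
\end{lemma}
\begin{proof}
Fix $\eta>0$ and put $a=n((1-\beta)R-\eta)$.

\textbf{The codebook:} For each message $m$, each layout $j$ and each subset $i$ in that layout, draw an independent copy $U_{mji}$ of the random variable of its block.

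\textbf{Charlie's encoding strategy:} He sends the index $j$ of the first layout that fits, together with the value of $f$ on each of its subsets. This takes at most $e^{n(R_S+\gamma)}$ values. If no layout fits, we count an error.

\textbf{Alice's encoding strategy:} On subset $i$ she sends the input that its block assigns to $U_{mji}$ and the received value of $f$. Elsewhere she sends a fixed letter.

\textbf{Bob's decoding strategy:} Let $T_{mj}=\bigotimes_iT_{U_{mji}}$, with the identity on uncovered positions. Let $\Lambda_{mj}$ project onto its eigenvalues that are at least $e^a$. Bob decodes the pair $(m,j)$ with the POVM of \eqref{hn}.

\textbf{Probability of error analysis:} Fix $m$ and a state sequence for which Charlie chooses $j$. Over the random codebook, the outcome of measuring $\log T_{mj}$ is a sum of at most $n$ independent, uniformly bounded terms. Its mean is at least $n(1-\beta)R$. By Chebyshev's inequality, $\Lambda_{mj}$ accepts with probability $1-O(1/n)$. For any other pair, $\Lambda_{m'j'}$ is independent of the output, and
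\[
\E\Lambda_{m'j'}\preceq e^{-a}\,\E T_{m'j'}\preceq e^{-a}\Id .
\]
The mean error is therefore at most $\eps+o(1)+4Me^{n\gamma-a}$. Every rate below $(1-\beta)R-\gamma-\eta$ is thus $\eps$-achievable. Let $\eta\to0$.
\end{proof}

We now prove the direct part of the theorem, and may assume $R>0$. For each integer $r>\max\{2,1/R\}$, consider all $(R-1/r,R_S+1/r)$-blocks of length at least $r$. Keep one block for each set $A$ that occurs, and call this countable family $\cB_r$. Define the Borel set of ergodic laws
\[
\Theta=\bigcap_r\ \bigcup_{b\in\cB_r}\{\theta:\theta(A_b)>1-1/r\}.
\]
We claim that $(R,R_S)$ is $(1-w(\Theta))$-achievable, for any stationary process with decomposition $w$.

Fix $r$. Choose a finite subfamily of $\cB_r$ for which the union above has $w$-measure at least $w(\Theta)-1/r$. By the ergodic theorem, the following holds with probability at least $w(\Theta)-1/r-o(1)$: for some $b$ in the subfamily, at most $n/r$ of the windows of $S^n$ having the length of $b$ lie outside $A_b$. On this event, scan from left to right. Place $b$ if the current window lies in $A_b$, and otherwise skip one position. At most $n/r+O(1)$ positions remain uncovered. The layout is determined by $b$ and at most $n/r$ starting points, so there are $O(e^{nh_2(1/r)})$ possible layouts. Apply Lemma \ref{paste} with $\beta=2/r$ and $\gamma=2h_2(1/r)$, and let $r\to\infty$. This proves the claim.

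Applied to a point mass $w$, the claim shows that $C_\theta(R_S)\ge R$ for every $\theta\in\Theta$. Conversely, if $\theta$ satisfies the assumption of $(\ast)$ and $C_\theta(R_S)\ge R$, then $(\ast)$ with $p_n\to1$ shows that $\theta\in\Theta$. Hence
\begin{equation}\label{theta}
\Theta=\{\theta:C_\theta(R_S)\ge R\}\quad\text{up to a $w$-null set}.
\end{equation}
So the set in the theorem is $w$-measurable, and the direct part follows.

\subsection{Converse}
\begin{lemma}\label{ergodic}
Under the hypotheses of $(\ast)$, we have $C_\theta(R_S)\ge R$.
\end{lemma}
\begin{proof}
The good sets may now have small probability, so we use many lengths at once, as in the Ornstein-Weiss packing argument \cite{shields}. Assume $R>0$ and fix $\eta\in(0,R)$. Choose $r\ge2$ with $2h_2(1/r)\le\eta$. By $(\ast)$ there are $(R-\eta,R_S+\eta)$-blocks of lengths $r\le n_1<n_2<\cdots$ with $\theta(A_j)\ge p_0/2$.

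The set of infinite sequences whose prefix of length $n_j$ lies in $A_j$ for infinitely many $j$ has probability at least $p_0/2$. By ergodicity, almost every sequence enters this set after finitely many shifts. Therefore the increasing events
\[
F_J=\left\{s:\ (s_{i+1},\dots,s_{i+n_j})\in A_j\ \text{ for some } j\le J\text{ and }0\le i\le\eta n_j\right\}
\]
have probability tending to one. Fix $J$ with $\theta(F_J)>1-\eta$. By the ergodic theorem, with probability $1-o(1)$ at most $\eta n$ of the first $n$ shifts of the state sequence lie outside $F_J$.

On this event, scan from left to right. If the current shift is outside $F_J$, skip one position. Otherwise skip the corresponding $i$ positions and place block $j$. Stop when fewer than $(1+\eta)n_J$ positions remain. At most $2\eta n+O(1)$ positions are left uncovered. The layout is determined by the set of first positions and the set of last positions of its blocks. Each set has at most $n/r$ elements, so there are at most $e^{2nh_2(1/r)}\le e^{n\eta}$ such layouts. By Lemma \ref{paste}, the pair $((1-3\eta)(R-\eta)-\eta,\,R_S+2\eta)$ is $0$-achievable under $\theta$. Let $\eta\to0$.
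\end{proof}

Now take codes showing that $(R,R_S)$ is $\eps$-achievable. Their success probabilities are $\int p_n(\theta)\,w(d\theta)$. By Lemma \ref{ergodic} and \eqref{theta}, $p_n(\theta)\to0$ for almost every $\theta\notin\Theta$. Dominated convergence gives $1-\eps\le w(\Theta)$, which completes the proof of Theorem \ref{main}. \qed

\section{Proof of Theorem \ref{exp}}
We may assume $P_{\min}:=\min_sP(s)>0$. Put $R'=R_S$ in the covariant case and $R'=\log|\cS|$ in the other case. For all $\gamma\ge0$,
\begin{equation}\label{lip}
C(R'+\gamma)\le C(R_S)+c\gamma .
\end{equation}
In the covariant case this follows by coding on only a fraction $R_S/(R_S+\gamma)$ of the positions, together with $C\le\log d$. In the other case $C$ is constant on $[H(P),\infty)$, because Charlie can convey $S^n$ itself with vanishing error.

We first show that, for $n\ge16$,
\begin{equation}\label{withlog}
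\log M\le nC(R_S)+c\left(\sqrt{n\ell_n}+\ell_n\right).
\end{equation}
By \eqref{trivial} we may assume $\delta:=\ell_n/n\le1$. Lemma \ref{elim}(a) or (c) gives a block of size at most $e^{nR'}$ and value $v=\log M-cn\sqrt\delta$, with $P^n(A)\ge p/2$. We may assume $v\ge0$. Also $v\le n(\log d+1)$ by \eqref{trivial}. Replace $A$ by its most probable intersection with a type class, say of type $\nu$. Then $P^n(A)\ge e^{-cn\delta}$, so $D(\nu\|P)\le c\delta$. By Pinsker's inequality, $\nu\le(1+\beta)P$ with $\beta=c\sqrt\delta>0$.

Following Ahlswede and Dueck \cite{ad}, we cover the likely state sequences by a few permutations. Take a large length $N$ and put $b=\lfloor N/(n(1+2\beta))\rfloor$. With probability $1-o(1)$, the word $S^N$ contains each letter $s$ at least $bn\nu(s)$ times. Fix such a word and let $T$ be its type class. There is a word $y$ of length $N-bn\le2\beta N+n$ such that $A^b\times\{y\}\subseteq T$. A uniformly random permutation sends the fixed word to a uniform element of $T$. For large $N$, it therefore puts the first $bn$ letters in $A^b$ with probability at least
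\[
\frac{P^N(A^b\times\{y\})}{P^N(T)}\ge e^{-cbn\delta}P_{\min}^{\,N-bn}\ge e^{-c_1\sqrt\delta N},
\]
where $c_1>0$ is a constant. Among $\lceil Ne^{c_1\sqrt\delta N}\rceil$ independent permutations, one succeeds except with probability $e^{-N}$. By averaging, some fixed family of this many layouts contains one that fits $S^N$ with probability $1-o(1)$. Lemma \ref{paste}, with $\gamma=2c_1\sqrt\delta$, gives
\[
(1-3\beta)\,v/n-\gamma\le C(R'+\gamma).
\]
With \eqref{lip}, this proves \eqref{withlog}.

Now take a code of any length and apply \eqref{withlog} to $r$ independent copies of it. The product has parameters $(rn,M^r,L^r)$ and success probability $p^r$. Dividing by $r$ and letting $r\to\infty$ gives $\log M\le nC(R_S)+c(\sqrt{n\ell}+\ell)$. If $\ell\le n$, then $\ell\le\sqrt{n\ell}$ and the theorem follows. If $\ell>n$, it follows from \eqref{trivial}. \qed

\section{Proof of Theorem \ref{root}}
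Put $k=\log L$ and $\rho_\pi=\sum_x\pi(x)\rho_x$, and write $\ip rh=\sum_sr(s)h(s)$. The optimality conditions for the Holevo capacity say that $D(\rho_x\|\sigma)\le C_0$ for all $x$. Hence
\begin{equation}\label{kkt}
\alpha(\pi):=C_0-\ip P{g_\pi}\in[0,C_0],\qquad \cP^*=\{\pi:\alpha(\pi)=0,\ \rho_\pi=\sigma\}.
\end{equation}

\subsection{Achievability}
The maximum in the definition of $\kappa$ may be restricted to the vertices of $\cP^*$. By the minimax theorem there is a law $\mu$ on these vertices such that
\[
u(v,s):=g_v(s)-\sum_{v'}\mu(v')g_{v'}(s)\qquad\text{satisfies}\qquad \E_{\mu\times P}\,u^2=\kappa^2 .
\]
The function $u$ has mean zero in $v$ by definition, and in $s$ by \eqref{kkt}. Choose $\eta_0>0$ with $\eta_0\|u\|_\infty\le1/2$. For $0\le\eta\le\eta_0$ define
\[
\tilde P(s,v,x)=P(s)\mu(v)\left(1+\eta u(v,s)\right)v(x).
\]
Under this law $S\sim P$, $V\sim\mu$ and $\E\,g(X,S)=C_0+\eta\kappa^2$.

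Fix $\delta>0$ small and $\gamma\ge1$ large, depending only on $\eps$. Lemma \ref{test}, applied to $\tilde P$ with $\omega_{i,x}=\rho_x$ and $\sigma_i=\sigma$, gives tests $\Lambda_x$ with exponent
\begin{equation}\label{aexp}
a=n(C_0+\eta\kappa^2)-c_\eps\sqrt n .
\end{equation}

\textbf{Choice of $\eta$:} Suppose $\kappa>0$ and put $y=\kappa\eta\sqrt n$. Under $\tilde P^n$ the information density $\imath=\sum_i\log(1+\eta u(V_i,S_i))$ has mean at most $y^2/2+c_2y^3/\sqrt n$ and variance at most $c_2y^2$, for a constant $c_2$. So $\imath\le k-\gamma$ with probability at least $1-\delta$, provided
\begin{equation}\label{ycond}
y^2/2+c_2y^3/\sqrt n+y\sqrt{c_2/\delta}+\gamma\le k .
\end{equation}
Choose $y=\sqrt{2k}-b$, where $b=2(2c_2k/\sqrt n+\sqrt{c_2/\delta}+\gamma)$. If $y>0$, then $y^2/2\le k-b\sqrt{2k}/2$, and the other terms on the left of \eqref{ycond} add up to at most $b\sqrt{2k}/2$. Thus \eqref{ycond} holds, and
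\begin{equation}\label{gain}
n\eta\kappa^2=\kappa\sqrt n\,y\ge\kappa\sqrt{2nk}-ck-c_\eps\sqrt n .
\end{equation}
If $y\le0$, then $\kappa\sqrt{2nk}\le\kappa b\sqrt n$. If the choice requires $\eta>\eta_0$, then $\kappa\sqrt{2nk}\le2k/\eta_0$. In these two cases, and when $\kappa=0$, take $\eta=0$. The lower bound on $n\eta\kappa^2$ in \eqref{gain} remains true after enlarging the constants.

Let $F$ be the set of pairs of words $(v,s)$ such that $\imath(v,s)\le k-\gamma$ and
\[
\E\left[\tr[\rho_{X^n,s}(\Id-\Lambda_{X^n})]\mid V^n=v\right]\le\delta^{1/4}.
\]
When $\eta=0$, omit the condition on $\imath$. By Markov's inequality, $\tilde P^n(F^c)\le\delta+4\delta^{1/4}$.

\textbf{The codebook:} Draw $V^n(1),\dots,V^n(L)$ independently from $\mu^n$. Given these, draw each word $X^n(m,j)$ independently from the product of the distributions $V_i(j)$.

\textbf{Encoding and decoding:} Charlie sends the first $j$ with $(V^n(j),S^n)\in F$, and Alice sends $X^n(m,j)$. Bob decodes $(m,j)$ with the POVM of \eqref{hn} for the tests $\Lambda_{X^n(m,j)}$.

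\textbf{Probability of error analysis:} Let $F_s=\{v:(v,s)\in F\}$. If $\eta>0$, then $\mu^n(F_s)\ge e^{\gamma-k}\tilde P^n(F_s|s)$. Using $e^{-tz}\le1-t+e^{-z}$ for $t\in[0,1]$ and $z\ge0$, we find that Charlie fails with probability
\[
\E\left(1-\mu^n(F_{S^n})\right)^L\le\tilde P^n(F^c)+\exp(-e^\gamma).
\]
If $\eta=0$, the first word alone gives this bound. Every vertex $v$ has $\rho_v=\sigma$. Hence, given the $V$-words and $S^n$, each wrong test is independent of the output and has mean at most $e^{-a}\Id$. The total error is at most
\[
\delta+6\delta^{1/4}+\exp(-e^\gamma)+4MLe^{-a}.
\]
For suitable $\delta$ and $\gamma$, this is at most $\eps$ whenever $M\le\delta e^a/L$. Since always $M^*\ge1$, we obtain $M^*\ge\delta e^a/(2L)$. The lower bound now follows from \eqref{aexp} and \eqref{gain}.

\subsection{Converse}
We prove that every code satisfies
\begin{equation}\label{rootconv}
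\log M\le nC_0+\kappa\sqrt{2nk}+c\left(k+\ell+\sqrt{n\ell}\right).
\end{equation}
Let $h$ attain the minimum in the definition of $\kappa$.

\begin{lemma}\label{single}
For all distributions $\pi$ on $\cX$ and $r$ on $\cS$,
\[
\ip r{g_\pi}-\tfrac14\|\rho_\pi-\sigma\|_1^2\le C_0+\ip{r-P}h+\kappa\sqrt{2D(r\|P)}+cD(r\|P).
\]
\end{lemma}
\begin{proof}
Write $D=D(r\|P)$, $y=\|\rho_\pi-\sigma\|_1$ and $z=\|r-P\|_1\le\sqrt{2D}$. Hoffman's theorem \cite{hoffman} states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. By \eqref{kkt}, there is thus a $\pi^*\in\cP^*$ with $\|\pi-\pi^*\|_1\le c(\alpha(\pi)+y)$. Put $\chi^2=\sum_s(r(s)-P(s))^2/P(s)$. The Cauchy-Schwarz inequality gives $\ip{r-P}{g_{\pi^*}-h}\le\kappa\chi$, so
\[
\ip r{g_\pi}\le C_0-\alpha(\pi)+\ip{r-P}h+\kappa\chi+cz(\alpha(\pi)+y).
\]
Since $\alpha(\pi)\le C_0$, the last term is at most $\alpha(\pi)+y^2/4+c'z^2$ for a constant $c'$. Finally, Taylor's theorem gives
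\[
2D\ge\sum_s\frac{(r(s)-P(s))^2}{\max\{r(s),P(s)\}}\ge\frac{\chi^2}{1+z/P_{\min}},
\]
and therefore $\chi\le\sqrt{2D}+D/P_{\min}$.
\end{proof}

From now on all quantities are computed under the law $Q$ of Lemma \ref{cons}(b). Let $K=f(S^n)$ and $X^n=x(W,K)$. The divergence bound in that lemma gives
\begin{equation}\label{budget}
I(W;S^n)\le\ell,\qquad D(Q_{S^n}\|P^n)\le\ell,\qquad \E D(Q_{S^n|WK}\|P^n)\le k+\ell .
\end{equation}
Let $\hat S^n$ be a conditionally independent copy of $S^n$ given $(W,K)$. Put $V_i=(K,S^{i-1})$ and $\hat V_i=(K,\hat S^{i-1})$. Let $\pi_i$ and $r_i$ be the conditional laws of $X_i$ and $S_i$ given $V_i$. Let $\hat\pi_i$ and $\omega_i$ be the conditional law of $X_i$ and the conditional state of $B_i$ given $\hat V_i$. The random distributions $\hat\pi_i$ and $\pi_i$ have the same law. We have
\begin{align}
I(W;B^n)&\overset a\le\ell+H(B^n|\hat S^n)-H(B^n|W,K)\nonumber\\
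&\overset b\le\ell+\sum_iH(B_i|\hat V_i)+(k+\ell)+\sum_i\E\tr[\rho_{X_i,S_i}\log\rho_{X_i}]\nonumber\\
&=k+2\ell+\sum_i\E\left[g(X_i,S_i)-D(\omega_i\|\sigma)\right].\label{chain}
\end{align}
Step $a$ uses $I(W;\hat S^n)\le\ell$ and $K=f(\hat S^n)$. Step $b$ uses strong subadditivity for the first entropy. For the second, data processing bounds the divergence of the state of $B^n$ given $(W,K)$ from $\bigotimes_i\rho_{X_i}$ by $D(Q_{S^n|WK}\|P^n)$.

\textbf{Consider $\sum_i\E D(\omega_i\|\sigma)$:} The operator $\omega_i-\rho_{\hat\pi_i}$ is the conditional mean, given $\hat V_i$, of $\sum_s(Q_{S_i|WK}(s)-P(s))\rho_{X_i,s}$. By convexity, Pinsker's inequality and \eqref{budget},
\[
\sum_i\E\|\omega_i-\rho_{\hat\pi_i}\|_1^2\le2\sum_i\E D(Q_{S_i|WK}\|P)\le2(k+\ell).
\]
Also $D(\omega_i\|\sigma)\ge\frac12\|\omega_i-\sigma\|_1^2\ge\frac14\|\rho_{\hat\pi_i}-\sigma\|_1^2-\frac12\|\omega_i-\rho_{\hat\pi_i}\|_1^2$. Hence
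\begin{equation}\label{pen}
\sum_i\E D(\omega_i\|\sigma)\ge\tfrac14\sum_i\E\|\rho_{\pi_i}-\sigma\|_1^2-(k+\ell).
\end{equation}

\textbf{Consider $\sum_i\E\,g(X_i,S_i)$:} The chain rule gives $\sum_iI(X_i;S_i|V_i)\le I(W;S^n|K)\le\ell$. By Pinsker's and Jensen's inequalities,
\begin{equation}\label{dec}
\sum_i\E\,g(X_i,S_i)\le\sum_i\E\ip{r_i}{g_{\pi_i}}+c\sqrt{n\ell}.
\end{equation}
From \eqref{budget} we also obtain
\[
\sum_i\E D(r_i\|P)=\E D(Q_{S^n|K}\|P^n)\le k+\ell,\qquad
\sum_i\E\ip{r_i-P}h=\sum_i\ip{Q_{S_i}-P}h\le c\sqrt{n\ell}.
\]
Insert \eqref{pen} and \eqref{dec} into \eqref{chain}, and apply Lemma \ref{single} to each pair $(\pi_i,r_i)$. By concavity of the square root,
\[
I(W;B^n)\le nC_0+\kappa\sqrt{2n(k+\ell)}+c\left(k+\ell+\sqrt{n\ell}\right).
\]
With Lemma \ref{cons}(b), this proves \eqref{rootconv}, and taking $\ell\le\log\frac1{1-\eps}$ gives the upper bound. The statement about rates follows on dividing by $n$. It extends to $\eps=0$ because the set of achievable triples is closed. \qed

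\subsection{The finite-letter expressions}
It remains to prove the bound used in Corollary \ref{finite}.

\begin{lemma}\label{heglemma}
Let the states be iid and the averaged states $\rho_x$ pairwise distinct. For each $m$ there is a constant $c_m$ such that every Markov chain $(U,X^m)-\tilde S-S^m$ satisfies
\[
I(U;B^m)-I(U;\tilde S)\le mC_0+c_mI(\tilde S;S^m).
\]
\end{lemma}
\begin{proof}
The $m$-fold channel also has distinct averaged states, and its Holevo capacity is $mC_0$. So we may take $m=1$. Put $z=I(\tilde S;S)$ and $y=I(U;\tilde S)+I(X\tilde S;B|U)$. Let $\pi$ and $r$ be the conditional laws of $X$ and $S$ given $\tilde S$. The state of $B$ given $(U,X,\tilde S)$ is $\omega=\sum_sr(s)\rho_{X,s}$, and $\E D(\omega\|\rho_X)\le z$. Since $\E r=P$,
\begin{align*}
I(U;B)-I(U;\tilde S)&\le\E D(\omega\|\sigma)-y\le z+\E\ip r{g_\pi}-y\\
&\le C_0+z+\E\ip{r-P}{g_\pi-g_{\E\pi}}-y\\
&\le C_0+z+c\sqrt{z\,\E\|\pi-\E\pi\|_1^2}-y .
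\end{align*}
Let $\bar\omega=\E[\omega|U]$, and let $\hat X$ be the letter whose averaged state is nearest to $\bar\omega$ in trace norm, with ties broken in a fixed way. Pinsker's inequality gives $\E\|\rho_X-\bar\omega\|_1^2\le4(z+y)$. Since the $\rho_x$ are distinct, $\Pr\{\hat X\ne X\}\le c(z+y)$. As $\hat X$ is a function of $U$, we also have $I(\hat X;\tilde S)\le y$. The triangle inequality and Pinsker's inequality now give
\[
\E\|\pi-\E\pi\|_1^2\le6I(\hat X;\tilde S)+24\Pr\{\hat X\ne X\}\le c(z+y).
\]
The lemma follows because $c\sqrt{z(z+y)}\le c^2z/4+z+y$.
\end{proof}

\section{Conclusion}
For finite memoryless channels with stationary states, we extended the region of Warsi and Coon to all error probabilities in three regimes, without using a single-letter capacity formula. For iid states we proved a quadratic strong converse exponent in two of these regimes, and found the square-root term of the capacity for every channel.

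We have not proved the strong converse for an arbitrary channel with iid states and $0<R_S<H(P)$. Theorem \ref{root} shows only that tolerating errors can then add at most $O(R_S)$ to the rate. The missing step is a version of Lemma \ref{elim} for all channels, with size $Le^{o(n)}$ and value $\log M-o(n)$. Given such a version, the rest of the proof of Theorem \ref{main} would apply unchanged.

\end{document}
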